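# The Fine Structure of the Zero Modes of Linearized Products of Rectangular Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-cyclic linearization of a product of $L$ independent rectangular complex Gaussian matrices has zero modes, which enter its spectral density as a delta function. We add independent complex Ginibre noise of strength $\varepsilon$ and determine where they go.

For fixed $L$, proportionally growing dimensions, and $\varepsilon\to0$ at an arbitrary rate, they split into rings of radii of order $\varepsilon^{1/k}$, $k<L$. We find explicit rational equations for the density of every ring. Unlike the unperturbed spectrum, the rings depend on the cyclic order of the dimensions. For equal entry variances and generic dimension ratios they determine this order up to reflection.

We also treat long products, with a continuous profile of dimensions, $L$ subexponential in the dimensions, and noise of vanishing norm. Their limiting spectrum is given by ground states of an Ising chain, and the delta function survives only if $\varepsilon$ is superexponentially small in $L$. Both results rest on a self-averaging estimate for block Gaussian determinants which is uniform in the variances.

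## 1. Introduction and the Main Results

### 1.1. Introduction

#### 1.1.1. Linearized Products and Their Zero Modes

Let $\mathbf A_1,\dots,\mathbf A_L$, $L\ge2$, be independent matrices of sizes $N_l\times N_{l+1}$, with indices taken modulo $L$. The entries of $\mathbf A_l$ are independent centered circular complex Gaussians of variance $T_l/N$, where $N$ is a reference dimension. The product $\mathbf P=\mathbf A_1\cdots\mathbf A_L$ is commonly studied through its linearization

$$
\widetilde{\mathbf P}=\begin{pmatrix}0&\mathbf A_1&&\\&0&\ddots&\\&&\ddots&\mathbf A_{L-1}\\ \mathbf A_L&&&0\end{pmatrix},
$$

of size $n=N_1+\dots+N_L$. For fixed $L$, the thermodynamic limit is

$$
N\to\infty,\qquad N_l/N\to R_l\in(0,\infty),\qquad T_l\to\tau_l\in(0,\infty). \tag{1}
$$

Burda, Jarosz, Livan, Nowak and Swiech [1], extending the square case [2], computed the limiting spectrum in the normalization $T_l=\sigma_l^2N/\sqrt{N_lN_{l+1}}$. Their polynomial equation says that, for $r$ below the spectral edge, $\widetilde{\mathbf P}$ has about $NLx$ eigenvalues of modulus greater than $r$, where

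$$
\prod_{l=1}^L\tau_l\,(R_l-x)=r^{2L},\qquad 0<x<R_{\min}\equiv\min_lR_l. \tag{2}
$$

(For $N=N_1$, the number $-x$ is their $M$-transform.) Rigorous proofs and extensions, including to growing $L$, are in [3, 4, 5]. Equation (2) is blind to the order of the dimensions, and so is the law of the non-zero eigenvalues at finite size [6].

The remaining $n-L\min_lN_l$ eigenvalues vanish. In [1] they appear as a delta function in the density of $\widetilde{\mathbf P}$, although they may well be the majority of the spectrum. They are the subject of this paper.

#### 1.1.2. Small Perturbations of Non-Normal Matrices

For a fixed matrix, a generic perturbation of size $\varepsilon\to0$ moves the eigenvalues of a Jordan block of size $k$ by about $\varepsilon^{1/k}$. This is Lidskii's theorem [7]. It gives no control as the dimension grows, and here the non-zero eigenvalues of $\widetilde{\mathbf P}$ come arbitrarily close to the origin.

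Small noise added to large matrices has been studied for Jordan blocks [8], for general matrices through the Brown measure [9, 10], for direct sums of Jordan blocks [11], and for Toeplitz and twisted Toeplitz matrices [12]. The last two works are the closest to ours. They find the macroscopic spectrum under polynomially small noise; in [11], blocks of logarithmic size produce concentric circles. We know of no result which resolves the zero modes of $\widetilde{\mathbf P}$ in the limit (1).

#### 1.1.3. Variance Profiles and Averaged Determinants

After noise is added, $\widetilde{\mathbf P}$ is a Gaussian matrix with a variance profile. The local law of [13] requires comparable variances, while [14] works on the macroscopic scale under an irreducibility condition. Our profile degenerates as $\varepsilon\to0$, and we need to magnify the spectrum by a power of $1/\varepsilon$.

We will instead compare $\log|\det|^2$ with $\log\langle|\det|^2\rangle$. Whether the two agree to leading order is discussed in [15]. The question also arises in estimating permanents. There the difference is known to be $O(n)$ for arbitrary variances [16], and $o(n)$ under lower bounds or connectivity assumptions on them [17, 18].

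### 1.2. The Main Results

#### 1.2.1. The Aim of the Paper

We ask what becomes of the zero modes in the model

$$
\mathbf X=\widetilde{\mathbf P}+\varepsilon\mathbf G,\qquad\varepsilon>0,
$$

where $\mathbf G$ is an independent $n\times n$ complex Ginibre matrix with entries of variance $1/N$. The eigenvalues of $\mathbf X$ are denoted by $\lambda_1,\dots,\lambda_n$.

#### 1.2.2. The Main Results of the Paper

Regard $R_1,\dots,R_L$ as a landscape over the cycle $\mathbb Z_L$. For an arc $I=\{i,\dots,j\}$ of length $1\le|I|\le L-1$, put

$$
H_I=\min_{l\in I}R_l,\qquad h_I=\max(R_{i-1},R_{j+1}),\qquad d_I=(H_I-h_I)_+ .
$$

We call $I$ a *hill* if $d_I>0$, and $R_{i-1},R_{j+1}$ its *shoulders*. Define

$$
\mu_k=\sum_{|I|=k}d_I,\qquad
\Phi_I(x)=\tau_i\cdots\tau_{j-1}\;\frac{x\prod_{l\in I}(R_l-x)}{(x-R_{i-1})(x-R_{j+1})},
$$

where the product of the $\tau$'s is $1$ if $|I|=1$.

**Theorem 1.** *Let $L$ be fixed, assume (1), and let $\varepsilon=\varepsilon_N>0$ tend to zero at any rate. For each $k=1,\dots,L-1$,*

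$$
\frac1N\sum_{a=1}^n\delta_{\varepsilon^{-1/k}\lambda_a}\;\longrightarrow\;\Big(\sum_{m<k}m\mu_m\Big)\delta_0+\nu_k
$$

*vaguely on $\mathbb C$, in probability. The measure $\nu_k$ is rotationally symmetric, has total mass $k\mu_k$, and satisfies*

$$
\nu_k(|w|\le\rho)=k\sum_I(H_I-x_I),\qquad\rho>0 .
$$

*Here $I$ runs over the hills of length $k$, and the numbers $x_I\in(h_I,H_I)$ are the unique solution of*

$$
\Phi_I(x_I)=\frac{\rho^{2k}}{y},\qquad y=\sum_{m>k}\mu_m+\sum_I(x_I-h_I). \tag{3}
$$

*Without rescaling, the limit is the unperturbed one, given by (2) and the atom at zero.*

The masses satisfy $\sum_kk\mu_k=\sum_lR_l-LR_{\min}$. The rings $\nu_k$ therefore account for all but $o(N)$ of the zero modes. They also contain information which (2) does not.

**Corollary.** *Fix $L$ and let all $\tau_l=1$. For Lebesgue-almost every choice of $L$ positive ratios, two arrangements of them around the cycle give the same $\nu_1,\dots,\nu_{L-1}$ if and only if they differ by a rotation or a reflection.*

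For long products the radius $\varepsilon^{1/k}$ need not be small, and the rings invade the rest of the spectrum. Let $R$ and $\tau$ now be continuous positive functions on $\mathbb T=\mathbb R/\mathbb Z$. For a finite union of arcs $E\subset\mathbb T$, let $a(E)$ be its number of components, with the convention $a(\mathbb T)=0$. For $c\in[0,\infty]$ and $h,r>0$, put

$$
\mathcal E_c(h,r)=\sup_E\left\{\int_E\log\frac{\tau(\theta)\,(R(\theta)-h)_+}{r^2}\,d\theta-c\,a(E)\right\}, \tag{4}
$$

where $\infty\cdot0=0$. This is the ground-state problem of a ferromagnetic Ising chain in an inhomogeneous field, with $E$ the set of up spins.

**Theorem 2.** *Let $N,L\to\infty$ with $\log L=o(N)$. Assume that $N_l/N-R(l/L)\to0$ and $T_l-\tau(l/L)\to0$ uniformly in $l$, and that*

$$
L\varepsilon^2\to0,\qquad \frac1L\log\frac1{\varepsilon^2}\to c\in[0,\infty].
$$

*Then $(NL)^{-1}\sum_a\delta_{\lambda_a}$ converges weakly, in probability, to the rotationally symmetric measure $\nu^{(c)}$ of mass $\int R$ given by*

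$$
\nu^{(c)}(|w|>r)=-\frac{\partial}{\partial\log r^2}\int_0^\infty\mathcal E_c(h,r)\,dh, \tag{5}
$$

*with the derivative taken from the right. Moreover:*

1. *For $c=\infty$ there is an atom of mass $\int R-\min R$ at zero.*
2. *For every finite $c$ there is no atom at zero, and $\nu^{(c)}=\nu^{(\infty)}$ on $|w|^2>e^{-c}\max(\tau R)$.*
3. *For $c=0$, one has $\nu^{(0)}(|w|>r)=\int(R-r^2/\tau)_+\,d\theta$.*

The condition $L\varepsilon^2\to0$ says that the noise has vanishing operator norm. In the normalization of [1] with all $\sigma_l=1$ we have $\tau=1/R$. Part 3 then gives the uniform law on the unit disk, so subexponentially small noise erases the rectangularity from the limiting spectrum altogether.

Both theorems follow from a general estimate. Averages are denoted by $\langle\cdot\rangle$.

**Theorem 3.** *Let $\mathbf X$ be any $n\times n$ matrix with independent centered circular complex Gaussian entries. Suppose that the indices are divided into $L$ groups, and that all entries of the block $(l,m)$ have the same variance $S_{lm}\ge0$. Put $\mathcal Z(|w|)=\langle|\det(w-\mathbf X)|^2\rangle$. Then, for every $w\ne0$,*

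$$
\Big\langle\,\Big|\log|\det(w-\mathbf X)|^2-\log\mathcal Z(|w|)\Big|\,\Big\rangle\le 2+3L\log(3n+3). \tag{6}
$$

The right-hand side depends neither on the variances nor on $w$. This is why Theorem 1 needs no relation between $\varepsilon$ and $N$.

#### 1.2.3. The Plan of the Paper

Section 2 proves Theorem 1 and the Corollary, and Section 3 proves Theorem 2. Section 4 concludes. Appendix A proves Theorem 3 and can be read on its own.

## 2. The Zero Modes of a Product of Fixed Length

### 2.1. Derivation

#### 2.1.1. The Averaged Determinant

This subsection applies to any $L$. In the expansion of $\det(w-\mathbf X)$, the terms of distinct permutations are orthogonal, because one of them contains a centered off-diagonal entry which the other does not. Hence $\mathcal Z(r)$ is the permanent of $r^2\mathbf 1$ plus the $n\times n$ matrix of variances.

In our model each variance is the sum of a part coming from $\widetilde{\mathbf P}$ and the part $\varepsilon^2/N$. Expand the permanent accordingly. Choose the $f_l$ indices of group $l$ which do not use the term $r^2$. Match $e_l$ of these rows with chosen columns of group $l+1$ through $\mathbf A_l$. The remaining

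$$
Y=\sum_l(f_l-e_l)
$$

rows and columns are matched through the noise. This gives the exact formula

$$
\mathcal Z(r)=\sum_{f,e}r^{2\sum_l(N_l-f_l)}\;Y!\Big(\frac{\varepsilon^2}N\Big)^{Y}\prod_l\binom{N_l}{f_l}\binom{f_l}{e_l}\binom{f_{l+1}}{e_l}\,e_l!\Big(\frac{T_l}N\Big)^{e_l}, \tag{7}
$$

where $0\le f_l\le N_l$ and $0\le e_l\le\min(f_l,f_{l+1})$.

As $\mathcal Z$ has non-negative coefficients, $\log\mathcal Z$ is convex in $\log r^2$. Thus $\mathfrak m=\frac1{4\pi}\Delta\log\mathcal Z(|w|)$ is a rotationally symmetric measure of mass $n$, with

$$
\mathfrak m(|w|\le r)=\frac{\partial\log\mathcal Z(r)}{\partial\log r^2}. \tag{8}
$$

For $\varphi\in C_c^\infty(\mathbb C)$ and any scale $\ell>0$,

$$
\sum_a\varphi(\lambda_a/\ell)=\frac1{4\pi}\int\Delta\varphi(w)\log|\det(\ell w-\mathbf X)|^2\,d^2w .
$$

Theorem 3 therefore yields

$$
\Big\langle\,\Big|\sum_a\varphi(\lambda_a/\ell)-\int\varphi(w/\ell)\,d\mathfrak m(w)\Big|\,\Big\rangle\le\frac{\|\Delta\varphi\|_1}{4\pi}\big(2+3L\log(3n+3)\big). \tag{9}
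$$

This error is $o(N)$ in Theorem 1 and $o(NL)$ in Theorem 2, so it suffices to find the limits of $\mathfrak m$. Pointwise convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. By (8), we thus need only the pointwise limit of the normalized $\log\mathcal Z(\ell\rho)$, up to terms independent of $\rho$.

#### 2.1.2. The Leading Power of the Noise

Let $L$ be fixed. For a positive profile $R=(R_l)$, consider the pairs $(x,b)$ with

$$
0\le x_l\le R_l,\qquad 0\le b_l\le\min(x_l,x_{l+1}).
$$

Set $y=\sum_l(x_l-b_l)$, $v=\sum_l(R_l-x_l)$ and $\Lambda(u)=u\log u-u$, and define

$$
\mathcal H=\Lambda(y)+\sum_l\Big[\Lambda(R_l)-\Lambda(R_l-x_l)+\Lambda(x_l)-\Lambda(b_l)-\Lambda(x_l-b_l)-\Lambda(x_{l+1}-b_l)+b_l\log\tau_l\Big].
$$

This function is jointly continuous in $(R,\tau,x,b)$.

Apply Stirling's formula to (7) with $f=Nx$ and $e=Nb$. The powers of $N$ cancel, and there are polynomially many terms. Uniformly in $\varepsilon$, we obtain

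$$
\frac1N\log\mathcal Z(\varepsilon^{1/k}\rho)=\max\Big\{\mathcal H+v\log\rho^2-\Big(y+\frac vk\Big)\log\frac1{\varepsilon^2}\Big\}+O\Big(\frac{\log N}N\Big). \tag{10}
$$

In (10) the profile is $R^{(N)}=(N_l/N)$, each $\tau_l$ is replaced by $T_l$, and the coordinates of $(x,b)$ lie in $N^{-1}\mathbb Z$. We first minimize the coefficient of the large factor $\log\varepsilon^{-2}$.

**Lemma 1.** *For every positive profile, the minimum of $y+v/k$ is $c_k(R)=\sum_m\mu_m\min(1,m/k)$. It is attained exactly on the set $\mathcal F_k(R)$ of pairs with $b_l=\min(x_l,x_{l+1})$ and*

$$
x=R_{\min}+\sum_{|I|>k}d_I\mathbf 1_I+\sum_{|I|=k}u_I\mathbf 1_I,\qquad0\le u_I\le d_I. \tag{11}
$$

*Proof.* An arc $I$ is a component of $\{l:R_l\ge h\}$ exactly when $h_I<h\le H_I$. Integrating over $h$ gives

$$
R=R_{\min}+\sum_Id_I\mathbf 1_I. \tag{12}
$$

For $E\subset\mathbb Z_L$, let $a(E)=\#\{l\in E:l+1\notin E\}$. Put $E_h=\{l:x_l\ge h\}$. Since $\sum_l(x_l-x_{l+1})_+=\int_0^\infty a(E_h)\,dh$, we have

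$$
y+\frac vk\ge\int_0^\infty\Big(a(E_h)+\frac1k\big|\{R\ge h\}\setminus E_h\big|\Big)dh,
$$

with equality exactly when $b_l=\min(x_l,x_{l+1})$ for all $l$.

For $h\le R_{\min}$, the integrand vanishes if $E_h=\mathbb Z_L$ and is positive otherwise. For $h>R_{\min}$, it is a sum over the components $I$ of $\{R\ge h\}$. A component contributes $|I|/k$ if $E_h$ misses it, $1$ if $E_h$ contains it, and more than $1$ otherwise.

The optimal $E_h$ therefore contains the components longer than $k$, misses the shorter ones, and contains or misses each one of length $k$. Because $E_h$ decreases with $h$, a hill of length $k$ is contained up to some level $h_I+u_I$ and missed above it. Conversely, any choice of the $u_I$ gives a decreasing family of sets, namely the level sets of (11). ∎

We claim that

$$
\frac1N\log\mathcal Z(\varepsilon^{1/k}\rho)+c_k(R^{(N)})\log\frac1{\varepsilon^2}\;\longrightarrow\;V_k(\rho)\equiv\max_{\mathcal F_k(R)}\{\mathcal H+v\log\rho^2\}. \tag{13}
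$$

The numbers $d_I$ are continuous in the profile. By (11), every point of $\mathcal F_k(R)$ is therefore a limit of lattice points of $\mathcal F_k(R^{(N)})$. Inserting these into (10) proves the lower bound in (13).

For the upper bound, take a maximizer in (10). Since $\mathcal H+v\log\rho^2$ is bounded, its excess $y+v/k-c_k(R^{(N)})\ge0$ is $O(1/\log\varepsilon^{-2})$. Its limit points thus lie in $\mathcal F_k(R)$. Dropping the non-positive contribution of the excess proves (13).

#### 2.1.3. Solving the Saddle-Point Equations

If there is no hill of length $k$, then $\mathcal F_k(R)$ is a single point with $v=\sum_{m<k}m\mu_m$, and the assertion follows with $\nu_k=0$. Suppose now that there is at least one.

Let $I=\{i,\dots,j\}$ be such a hill. On $\mathcal F_k(R)$, the vector $x$ is constant on $I$, with value $x_I=h_I+u_I$. A hill containing $i-1$ or $j+1$ also contains $I$, so it is longer than $k$. Comparing (11) with (12) gives $x_{i-1}=R_{i-1}$ and $x_{j+1}=R_{j+1}$. Consequently,

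$$
b_{i-1}=R_{i-1},\qquad b_i=\dots=b_{j-1}=x_I,\qquad b_j=R_{j+1}.
$$

Furthermore, $y$ is given by the second formula in (3), and

$$
v=\sum_{m<k}m\mu_m+k\sum_I(H_I-x_I). \tag{14}
$$

Write $h_I'=\min(R_{i-1},R_{j+1})$ and $\tau_I=\tau_i\cdots\tau_{j-1}$. Up to a constant,

$$
\mathcal H=\Big[\Lambda(y)-\sum_I\Lambda(x_I-h_I)\Big]+\sum_I\Big[\Lambda(x_I)-\Lambda(x_I-h_I')-\sum_{l\in I}\Lambda(R_l-x_I)+x_I\log\tau_I\Big].
$$

Recall that $\Lambda''(u)=1/u$. The first bracket is concave by the Cauchy–Schwarz inequality, since $y\ge\sum_I(x_I-h_I)$. Each of the other brackets is strictly concave. Moreover,

$$
\frac{\partial}{\partial x_I}\big(\mathcal H+v\log\rho^2\big)=\log\frac{y\,\Phi_I(x_I)}{\rho^{2k}} .
$$

Thus (3) is the critical-point equation, and any solution is the unique maximizer.

It remains to show that a solution exists. The function

$$
\Psi_I(x)=(x-h_I)\Phi_I(x)=\tau_I\frac{x}{x-h_I'}\prod_{l\in I}(R_l-x)
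$$

is positive and strictly decreasing on $(h_I,H_I)$, and it vanishes at $H_I$. Hence $\Phi_I$ decreases from $\infty$ to $0$ there. For $t>0$, let $x_I(t)$ solve $\Phi_I(x)=t$. The system (3) becomes the single equation

$$
\rho^{2k}=t\sum_{m>k}\mu_m+\sum_I\Psi_I(x_I(t)). \tag{15}
$$

Its right-hand side increases continuously from $0$. It is unbounded if there is a hill longer than $k$. If there is none, then $h_I=R_{\min}$, because otherwise the component of $\{R\ge h_I\}$ containing $I$ would be a longer hill. In that case $h_I'=h_I$, and $\Psi_I$ is unbounded. So (15) is solvable for every $\rho>0$.

Since the maximizer is unique, $V_k$ is differentiable in $\log\rho^2$, with derivative (14). Also, $x_I\to H_I$ as $\rho\to0$, and $x_I\to h_I$ as $\rho\to\infty$. Together with §2.1.1, this proves the assertions about $\nu_k$.

Without rescaling, the same argument applies with $y$ in place of $y+v/k$. The minimum $y=0$ is attained when all $x_l$ and $b_l$ equal a common $x\in[0,R_{\min}]$. The derivative of $\mathcal H+v\log r^2$ in $x$ is then $\log\big(r^{-2L}\prod_l\tau_l(R_l-x)\big)$. The maximizer is given by (2), or by $x=0$ when $r^{2L}\ge\prod_l\tau_lR_l$, and $v=\sum_lR_l-Lx$. This completes the proof of Theorem 1. ∎

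### 2.2. Comments

#### 2.2.1. Hills and Jordan Blocks

Almost surely, $\operatorname{rank}\widetilde{\mathbf P}^m=\sum_l\min(N_l,\dots,N_{l+m})$. The same ranks occur if every $\mathbf A_l$ is replaced by a rectangular identity matrix. The resulting matrix is a direct sum over the levels $p=1,2,\dots$ of shifts along the components of $\{l:N_l\ge p\}$.

Ranks of powers determine the Jordan form at zero. Hence $\widetilde{\mathbf P}$ has $N\mu_k+o(N)$ nilpotent blocks of size $k$; this generic decomposition is classical for quivers [19]. Theorem 1 shows that Lidskii's exponents remain correct for all but $o(N)$ eigenvalues, however slowly the noise vanishes.

#### 2.2.2. Example: $L=2$

Take $R_1=1$ and $R_2=R>1$. There is one hill, and (3) reads $x(R-x)=\rho^2(x-1)$. The zero modes spread over the scale $\varepsilon$, with density

$$
\frac{d\nu_1}{d^2w}=\frac1{2\pi}\left(1+\frac{R-2-|w|^2}{\sqrt{(R-|w|^2)^2+4|w|^2}}\right).
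$$

#### 2.2.3. The Behavior of a Ring at Zero and at Infinity

Assume $\mu_k>0$. Let $s_k$ be the largest number of sites with $R_l=H_I$ in a single hill $I$ of length $k$. As $\rho\to0$ we have $t\sim\rho^{2k}/\sum_{m\ge k}\mu_m$, and therefore

$$
\nu_k(|w|\le\rho)\sim\text{const}\cdot\rho^{2k/s_k}.
$$

In [1] the exponent at the origin is fixed by the number of bottlenecks of the whole product. Here each ring obeys the same rule with the bottlenecks of its own hills.

As $t\to\infty$, the difference $x_I-h_I$ is of order $t^{-1}$ for unequal shoulders and $t^{-1/2}$ for equal ones. By (15), $\nu_k(|w|>\rho)$ is of order $\rho^{-k}$ if some hill of length $k$ has equal shoulders and a longer hill exists. Otherwise it is of order $\rho^{-2k}$. In particular, the rings have no sharp outer edge.

#### 2.2.4. The Order of the Factors

The profiles $(1,2,3,4)$ and $(1,3,2,4)$ give the same equation (2). The first places masses $1,2,3$ at the scales $\varepsilon,\varepsilon^{1/2},\varepsilon^{1/3}$, and the second places masses $3,0,3$ there.

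*Proof of the Corollary.* Rotations and reflections preserve (3). For the converse, label the sites so that their ratios are $\kappa_1<\dots<\kappa_L$. Every $p\ge2$ is the lowest site of exactly one hill $I_p$. Its shoulders are at the nearest lower sites on either side, $p^-$ and $p^+$.

As $\rho\to0$,

$$
\nu_k(|w|\le\rho)\sim\frac{k\rho^{2k}}{\sum_{m\ge k}\mu_m}\sum_{|I_p|=k}\frac1{|\Phi_{I_p}'(\kappa_p)|}
$$

whenever $\mu_k>0$. The total masses give the $\mu_m$, so the rings determine

$$
\mathcal K=\sum_{p\ge2}\frac1{|\Phi_{I_p}'(\kappa_p)|}=\sum_{p\ge2}\frac{(\kappa_p-\kappa_{p^-})(\kappa_p-\kappa_{p^+})}{\kappa_p\prod_{q\in I_p\setminus\{p\}}(\kappa_q-\kappa_p)} .
$$

For a given arrangement, view $\mathcal K$ as a rational function of $\kappa_1,\dots,\kappa_L$. Its residue at $\kappa_p=0$ is $\kappa_{p^-}\kappa_{p^+}/\prod_{q\in I_p\setminus\{p\}}\kappa_q$. Since $p^\pm<p<q$, this identifies the pair $\{p^-,p^+\}$.

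These pairs determine the arrangement. The cyclic order of $1,2,3$ is unique up to reflection, and each later $p$ must be inserted between $p^-$ and $p^+$. Inequivalent arrangements thus give different rational functions, which agree only on a null set. There are finitely many arrangements. ∎

## 3. The Zero Modes of a Long Product

### 3.1. Derivation

#### 3.1.1. The Reduction to Ising Chains

Fix $r>0$. Write each term of (7) as $W(f)\,\varepsilon^{2Y}\Theta$, where

$$
W(f)=r^{2n}\prod_l\frac{N_l!}{(N_l-f_l)!}\Big(\frac{T_l}{Nr^2}\Big)^{f_l},\qquad
\Theta=\frac{Y!}{\prod_l(f_{l+1}-e_l)!}\prod_l\binom{f_l}{e_l}T_l^{\,e_l-f_l}.
$$

Choose a constant $C$ with $C^{-1}\le T_l\le C$. The multinomial coefficient in $\Theta$ lies between $1$ and $L^Y$. The product of binomials lies between $1$ and $\binom nY$, and $\binom nY\le e^{\delta n}\delta^{-Y}$ for every $\delta>0$.

Take $\delta=\max(1/L,CL\varepsilon^2)$, which tends to zero. Then

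$$
e^{-J_+Y}\le\varepsilon^{2Y}\Theta\le e^{\delta n}e^{-J_-Y},\qquad J_+=\log\frac C{\varepsilon^2},\quad J_-=\log\frac\delta{CL\varepsilon^2}.
$$

For large $N$ we have $0\le J_-\le J_+\le J_-+2\log(CL)$. In particular, $J_\pm/L\to c$.

For given $f$, the smallest value of $Y$ is $\sum_l(f_l-f_{l+1})_+$. Define

$$
\mathcal M(J)=\max_f\Big\{\log W(f)-J\sum_l(f_l-f_{l+1})_+\Big\}.
$$

Since (7) has $e^{O(L\log N)}$ terms,

$$
\mathcal M(J_+)\le\log\mathcal Z(r)\le\mathcal M(J_-)+o(NL). \tag{16}
$$

Now pass to the level sets $E_p=\{l:f_l\ge p\}$. The expression maximized in $\mathcal M(J)$ equals $n\log r^2+\sum_{p\ge1}F_p(E_p)$, where

$$
F_p(E)=\sum_{l\in E}g_l(p)-J\,a(E),\qquad g_l(p)=\log\frac{T_l\,(N_l-p+1)_+}{Nr^2}.
$$

The sets $E_p$ must be nested, but for $J\ge0$ this constraint is automatic. The argument is a standard one in total-variation denoising [20]. Let $E$ maximize $F_p$, and let $E'$ maximize $F_{p+1}$. The inequality $a(E\cup E')+a(E\cap E')\le a(E)+a(E')$ gives

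$$
F_p(E\cup E')+F_{p+1}(E\cap E')\ge F_p(E)+F_{p+1}(E')+\sum_{l\in E'\setminus E}\big(g_l(p)-g_l(p+1)\big).
$$

Each summand on the right is positive, so maximality forces $E'\subset E$. Hence

$$
\mathcal M(J)=n\log r^2+\sum_{p\ge1}\max_EF_p(E). \tag{17}
$$

#### 3.1.2. The Continuum Limit

First, $\mathcal E_c(h,r)$ is continuous in $c\in[0,\infty]$. On $[0,\infty)$ it is a finite supremum of affine functions, hence convex, lower semicontinuous, and so continuous. It equals $\mathcal E_\infty$ once $c$ exceeds the supremum of the integrand in (4).

Let $J=J_\pm$, fix $0<\eta<h$, and put $p=\lceil Nh\rceil$. For large $N$, all $l$, and all $\theta$ in the cell $((l-1)/L,l/L]$,

$$
\tau(\theta)(R(\theta)-h-\eta)_+\le\frac{T_l(N_l-p+1)_+}{N}\le\tau(\theta)(R(\theta)-h+\eta)_+ .
$$

Identifying a set of sites with the union of its cells gives $L^{-1}\max F_p\le\mathcal E_{J/L}(h-\eta,r)$.

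In the other direction, fix a finite union of arcs and keep only the cells contained in it. This does not increase $a$. It lowers the integral in (4) by at most $O(1/L)$, since the integrand is bounded above. Therefore

$$
\mathcal E_c(h+\eta,r)\le\liminf\frac{\max F_p}L\le\limsup\frac{\max F_p}L\le\mathcal E_c(h-\eta,r).
$$

As $\mathcal E_c$ is monotone in $h$, we get $L^{-1}\max F_{\lceil Nh\rceil}\to\mathcal E_c(h,r)$ for all but countably many $h$. These quantities are non-negative and uniformly bounded, and they vanish for $h>\max R+1$ when $N$ is large. By (16), (17) and dominated convergence,

$$
\frac1{NL}\log\mathcal Z(r)\longrightarrow\log r^2\int R\,d\theta+\int_0^\infty\mathcal E_c(h,r)\,dh .
$$

By §2.1.1, this gives vague convergence to (5). For $r^2\ge\max(\tau R)$ the last integral vanishes, so no mass escapes and the convergence is weak.

#### 3.1.3. The Three Regimes

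For $c=\infty$, only $E=\emptyset$ and $E=\mathbb T$ compete in (4). Then (5) is the length of the set of $h\in(0,\min R)$ with

$$
\int\log\big(\tau(\theta)(R(\theta)-h)\big)\,d\theta>\log r^2 .
$$

This is the continuum form of (2). The length tends to $\min R$ as $r\to0$, which proves part 1.

For finite $c$, any finite union $E$ of closed arcs in $\{R>h\}$ gives $\mathcal E_c(h,r)\ge|E|\log r^{-2}-O(1)$ as $r\to0$. By convexity and Fatou's lemma,

$$
\lim_{r\to0}\nu^{(c)}(|w|>r)=\lim_{r\to0}\frac{\int_0^\infty\mathcal E_c(h,r)\,dh}{\log r^{-2}}\ge\int_0^\infty|\{R>h\}|\,dh=\int R\,d\theta .
$$

So there is no atom. If $r^2\ge e^{-c}\max(\tau R)$, every $E$ with $a(E)\ge1$ has non-positive value in (4), and hence $\mathcal E_c=\mathcal E_\infty$. This proves part 2.

For $c=0$, the supremum in (4) is the integral of the positive part of the integrand. Then (5) is the area of $\{(\theta,h):h>0,\ \tau(R-h)>r^2\}$, which is part 3. Theorem 2 is proved. ∎

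### 3.2. Comments

Differentiating (4) shows that the level $h$ contributes the length of its optimal set $E$ to the mass outside the radius $r$. A level with $E=\mathbb T$ behaves as in the unperturbed product. A level with $a(E)\ge1$ follows the chain only along favorable stretches and joins them through the noise, at a cost $c$ per jump.

Suppose that the integrand $g$ in (4) is positive on a single arc at most, as happens for constant $\tau$ and a profile with one peak. Then only three sets compete, and

$$
\mathcal E_c=\max\Big\{0,\ \int g\,d\theta,\ \int g_+\,d\theta-c\Big\}.
$$

## 4. Conclusions

### 4.1. Summary

Weak noise resolves the delta function of a linearized Gaussian product into rings, one for each length of hill in the profile of dimensions. Equation (3) plays for these rings the role that (2) plays for the non-zero spectrum. For long products the rings reach the macroscopic scale unless the noise is superexponentially small, and (5) describes the whole crossover.

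The proofs use complex Gaussian entries for both the factors and the noise. They give limiting densities in probability. We have not treated other entry distributions or the statistics of individual eigenvalues.

### 4.2. Possible Applications

The matrix $\widetilde{\mathbf P}$ is the one-step evolution of a closed loop of the multi-antenna links discussed in [1], and $\varepsilon\mathbf G$ models weak crosstalk among all antennas. Without crosstalk, signals in the generalized kernel die after finitely many steps. With it, the modes of the $k$-th ring decay at the rate $k^{-1}\log(1/\varepsilon)$ to leading order. Under the assumptions of the Corollary, their distribution reveals the order of the relays.

## Appendix A. Self-Averaging of Block Gaussian Determinants

We prove Theorem 3. Let $N_1,\dots,N_L\ge1$ be the sizes of the groups, and put $r=|w|>0$ and $\mathbf D=w-\mathbf X$. The matrix $\mathbf D$ is almost surely invertible, since its determinant is a non-zero polynomial in the Gaussian variables.

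Let $\mathcal A$ be the set of $\alpha\in(0,\infty)^L$ for which $\operatorname{diag}(\alpha)S$ has spectral radius less than $1$, and set

$$
B=\sup_{\alpha\in\mathcal A}\prod_l\frac{\alpha_l^{N_l}e^{-r^2\alpha_l}}{N_l!}\in(0,\infty).
$$

We will show that this one number controls both the average of $|\det\mathbf D|^2$ and a weighted average of $|\det\mathbf D|^{-2}$.

### A.1. The Determinant

Let $S[f]$ be obtained from $S$ by repeating the $l$-th row and column $f_l$ times. As in §2.1.1,

$$
\mathcal Z(r)=\sum_f\operatorname{per}S[f]\,\prod_l\binom{N_l}{f_l}r^{2(N_l-f_l)} .
$$

MacMahon's master theorem, in its permanental form [21], is the power-series identity

$$
\sum_{f\in\mathbb Z_{\ge0}^L}\operatorname{per}S[f]\,\prod_l\frac{\alpha_l^{f_l}}{f_l!}=\frac1{\det(\mathbf 1-\operatorname{diag}(\alpha)S)} .
$$

Its part of total degree $d$ is the complete homogeneous symmetric polynomial of degree $d$ in the $L$ eigenvalues of $\operatorname{diag}(\alpha)S$. For $\alpha\in\mathcal A$, the parts of degree at most $n$ therefore sum to at most $\binom{n+L}L\le(n+1)^L$. Hence

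$$
\mathcal Z(r)\prod_l\frac{\alpha_l^{N_l}}{N_l!}=\sum_{f_l\le N_l}\operatorname{per}S[f]\,\prod_l\frac{\alpha_l^{f_l}}{f_l!}\,\frac{(r^2\alpha_l)^{N_l-f_l}}{(N_l-f_l)!}\le(n+1)^Le^{r^2\sum_l\alpha_l},
$$

that is,

$$
\mathcal Z(r)\,B\le(n+1)^L. \tag{18}
$$

### A.2. The Inverse Determinant

The average of $|\det\mathbf D|^{-2}$ is in general infinite. We use its standard Gaussian integral representation, and insert a weight which removes the divergence.

Let $\gamma\in\mathbb C^n$ be a standard complex Gaussian vector independent of $\mathbf X$. Put $\phi=\mathbf D^{-1}\gamma$, let $\phi_l$ be its part in group $l$, and set

$$
q_l=\|\phi_l\|^2,\qquad t_l=\log q_l .
$$

Given $\mathbf X$, the vector $\phi$ has density $\pi^{-n}|\det\mathbf D|^2e^{-\|\mathbf D\phi\|^2}$. For any probability density $F$ on $\mathbb R^L$, Tonelli's theorem gives

$$
\big\langle F(t)\,|\det\mathbf D|^{-2}\big\rangle=\pi^{-n}\int_{\mathbb C^n}F(t)\,\big\langle e^{-\|\mathbf D\phi\|^2}\big\rangle\,d\phi .
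$$

For fixed $\phi$, the coordinates of $\mathbf X\phi$ are independent centered complex Gaussians, of variance $(Sq)_l$ in group $l$. Thus

$$
\big\langle e^{-\|\mathbf D\phi\|^2}\big\rangle=\prod_l\big(1+(Sq)_l\big)^{-N_l}e^{-r^2\alpha_l},\qquad\alpha_l=\frac{q_l}{1+(Sq)_l}.
$$

We have $\operatorname{diag}(\alpha)Sq<q$ in every coordinate, and $q$ is positive, so $\alpha\in\mathcal A$. In polar coordinates, $\pi^{-N_l}d\phi_l$ becomes $q_l^{N_l}dt_l/(N_l-1)!$. Using (18), we find

$$
\big\langle F(t)\,|\det\mathbf D|^{-2}\big\rangle=\int F(t)\prod_l\frac{\alpha_l^{N_l}e^{-r^2\alpha_l}}{(N_l-1)!}\,dt\le B\prod_lN_l\le\frac{(n+1)^{2L}}{\mathcal Z(r)}. \tag{19}
$$

To exploit (19), we need an $F$ which is not too small at typical values of $t$. A crude bound on the spread of $t$ will do, since only its logarithm enters the result.

### A.3. The Spread of the Norms

The following lemma is a version of Barvinok's argument [16].

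**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent centered circular complex Gaussian vectors. Let $p(\xi_1,\dots,\xi_n)$ take values in a finite-dimensional Hilbert space, be complex-affine in each $\xi_i$, and satisfy $\langle\|p\|^2\rangle>0$. Then*

$$
\Big\langle\,\big|\log\|p\|^2-\log\langle\|p\|^2\rangle\big|\,\Big\rangle\le2n+2 .
$$

*Proof.* First let $p=p_0+p_1\xi$ be scalar, with $\xi$ a standard complex Gaussian. Averaging over the phase of $\xi$ gives

$$
\langle\log|p|^2\rangle=\big\langle\log\max(|p_0|^2,|p_1\xi|^2)\big\rangle\ge\log\max(|p_0|^2,|p_1|^2)-\gamma_{\rm E}\ge\log\langle|p|^2\rangle-2,
$$

where $\gamma_{\rm E}$ is Euler's constant.

Next let $p$ be a vector-valued affine function of one Gaussian vector. Each non-zero coordinate $p^{(j)}$ has the above form. With $\beta_j=\langle|p^{(j)}|^2\rangle/\langle\|p\|^2\rangle$, concavity gives

$$
\log\|p\|^2\ge\sum_j\beta_j\log\big(|p^{(j)}|^2/\beta_j\big).
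$$

Hence again $\langle\log\|p\|^2\rangle\ge\log\langle\|p\|^2\rangle-2$.

In general, let $Z_i$ be the conditional average of $\|p\|^2$ given $\xi_1,\dots,\xi_i$. As a function of $\xi_i$, it is the squared norm of an affine map into a finite-dimensional $L^2$ space of functions of the later variables. So $\langle\log Z_i\rangle\ge\langle\log Z_{i-1}\rangle-2$.

The variable $U=\log(Z_n/Z_0)$ thus satisfies $\langle U\rangle\ge-2n$ and $\langle U_+\rangle\le\langle e^U\rangle=1$. Finally, $|U|=2U_+-U$. ∎

By Cramer's rule, both $\det\mathbf D$ and $(\det\mathbf D)\,\phi_l$ are affine in each row of the augmented matrix $(\mathbf X,\gamma)$. Applying Lemma 2 to the two of them gives constants $\bar t_l$ with

$$
\langle|t_l-\bar t_l|\rangle\le K\equiv4n+4 .
$$

Take $F(t)=\prod_l(2K)^{-1}e^{-|t_l-\bar t_l|/K}$. Then $\langle\log F(t)\rangle\ge-L(1+\log2K)$. Jensen's inequality applied to (19) gives

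$$
\log\mathcal Z(r)-\big\langle\log|\det\mathbf D|^2\big\rangle\le2L\log(n+1)+L\big(1+\log(8n+8)\big)\le3L\log(3n+3).
$$

The variable $U=\log(|\det\mathbf D|^2/\mathcal Z(r))$ also has $\langle U_+\rangle\le1$. Using $|U|=2U_+-U$ once more proves (6). ∎

The logarithm in (6) cannot be removed. For a Ginibre matrix and $w\to0$, the quantity $-\langle U\rangle$ tends to $\sum_{m\le n}(\log m-\psi(m))\sim\frac12\log n$, where $\psi$ is the digamma function.
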